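# Minimax Rates and the Limits of Nodewise Losses for Locating Change Points in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately change points in Gaussian graphical models (GGMs) can be located when the jump $\Delta$ is the Frobenius norm of the change in the nodewise regression coefficients. Wang, Liu, Zhang and Liu bound the error by $O_P(p/\Delta^2)$ observations and use the nodewise least squares oracle as their benchmark. We assume that the conditional variances are bounded above and below, and impose no eigenvalue condition. For $k$ well separated change points on a graph $G$, the minimax error is of order $\Lambda(G)\log(2k)/\Delta^2$, provided that a signal-to-noise condition holds and $\Delta^2\le\Lambda(G)/128$. The graph parameter $\Lambda(G)$ is at most 16 on every triangle-free graph. A two-step procedure attains this rate without knowing the graph. Nodewise losses do not attain it in general. For one small jump on any triangle-free graph, the worst-case error of the least squares oracle is of order $\vartheta/\Delta^2$, where $\vartheta$ is the Lovász number of the complement. We also construct triangle-free models on which every regular nodewise loss has error at least of order $p^{1/3}/\Delta^2$ as $\Delta\to0$. The exponent $1/3$ is sharp.

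**Keywords:** Graphical models, Change point localization, Minimax lower bound, Nodewise regression, Lovász number.

## 1 Introduction

Graphs are a standard way to describe dependence among many variables. In a GGM, $X\sim\mathcal N(0,\Omega^{-1})$ with $\Omega=(\omega_{ab})\in\mathbb R^{p\times p}$, and nodes $a,b$ are conditionally independent given the others exactly when $\omega_{ab}=0$. Regressing $X_a$ on the other variables gives coefficients $-\omega_{ab}/\omega_{aa}$ and conditional variance $1/\omega_{aa}$ (Meinshausen and Bühlmann, 2006). The coefficients form the rows of $\Theta(\Omega)=I-\operatorname{diag}(\Omega)^{-1}\Omega$.

We consider independent observations
$$X^t\sim\mathcal N(0,\Omega_j^{-1}),\qquad \eta_{j-1}<t\le\eta_j,\quad j=1,\dots,k+1,\tag{1.1}$$
where $0=\eta_0<\dots<\eta_{k+1}=n$. The $j$-th jump is $\Delta_j=\|\Theta(\Omega_{j+1})-\Theta(\Omega_j)\|_F$. Our objectives are: (a) **finding the minimax localization rate** for each graph; (b) **attaining it** with unknown parameters; (c) **determining how close nodewise losses can come** to it.

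For one change point, Kaul et al. (2020) obtained the rate $O_P(\psi^{-2})$, with $\psi^2=\Delta^2/p$, and a limit law on that scale. Wang, Liu, Zhang and Liu (hereafter WLZL) treat multiple change points. Their refined estimators share this rate with the nodewise least squares oracle, and they describe it as the best rate (see their (2.11)). Under bounded eigenvalues, likelihood methods are known to avoid the factor $p$. Li et al. (2023) obtain error $O(\kappa^{-2}\log n)$ for a bounded number of precision matrix jumps of Frobenius size $\kappa$, when the spacing is much larger than $\kappa^{-2}p^4\log^2(n\vee p)$. For univariate means, Verzelen et al. (2023) showed that locating $k$ changes simultaneously costs a factor $\log k$.

Less is known without eigenvalue bounds, although such bounds exclude strong common factors and are unnecessary for learning a static graph (Misra et al., 2020; Kelner et al., 2020). Models that differ in many edges can then be close in Kullback–Leibler divergence (Jog and Loh, 2015), so a large jump need not be informative. Pseudo-likelihood and score matching can also be inefficient (Besag, 1977; Koehler et al., 2023). To our knowledge, earlier work does not determine the worst-case error for a given jump on a given graph, either over all estimators or over nodewise ones.

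Our contributions are as follows. All of them assume conditional variances bounded above and below.

(1) **Minimax rate.** Under spacing and signal-to-noise conditions, and for $\Delta^2\le\Lambda(G)/128$, the minimax error is of order $\Lambda(G)\log(2k)/\Delta^2$. The factor $\Lambda(G)$ is of order 1 on triangle-free graphs, and of order $d^2$ for the worst graph of degree $d$.

(2) **Estimation and inference.** Given bounds on the degree, conditional variances and spacing, a two-step procedure attains this rate under the same conditions. It also gives finite-sample simultaneous confidence intervals.

(3) **The least squares oracle.** For one small jump on any triangle-free graph, the worst-case error of the WLZL oracle is of order $\vartheta/\Delta^2$, where $\vartheta$ is the Lovász number of the complement.

(4) **All nodewise losses.** Over triangle-free graphs of large degree $d$, for one jump with $\Delta\to0$, the best worst-case error of a regular nodewise loss is of order $\min(\sqrt d,p^{1/3})/\Delta^2$. Thus nodewise methods can improve the factor $p$ to $p^{1/3}$ on these graphs, but no further, while the optimal factor is constant.

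Section 2 describes the procedures, Section 3 states the results, and Section 4 constructs the example behind (4). Section 5 concludes. Proofs are in the appendix.

We close with notation. The Euclidean and operator norms are written $\|\cdot\|$, and $A_a$ is column $a$ of $A$. We put $\Sigma=\Omega^{-1}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The graph $G$ has nodes $1,\dots,p$ and at least one edge, and $\mathrm{ne}(a)$ is the set of neighbors of $a$. Let $\mathcal S(G)$ be the symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For $M\ge1$, let
$$\mathcal P_M(G)=\{\Omega\in\mathcal S(G):\ \Omega\succ0,\ M^{-1}\le\omega_{aa}\le M\text{ for all }a\}.$$
The letters $c,C$ denote positive universal constants that may vary between occurrences.

## 2 Methodology

Section 2.1 defines the nodewise benchmarks, and Section 2.2 presents our procedure.

### 2.1 Nodewise Oracles

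Let there be one change point $\eta$, and let $\mathbb P_i,\mathbb E_i$ refer to $\mathcal N(0,\Omega_i^{-1})$. Given known losses $\ell_1,\ell_2$ for the two segments, minimizing the total loss amounts to choosing
$$\widehat\eta_g\in\arg\max_{1\le u<n}\sum_{t\le u}g(X^t),\qquad g=\ell_2-\ell_1.\tag{2.1}$$
The **least squares oracle** $\ddot\eta$, defined in (2.6) of WLZL, uses $\ell_i(x)=\|x-\Theta(\Omega_i)x\|^2$.

To cover other losses, fix $\Omega\in\mathcal P_1(G)$ and $D\in\mathcal S(G)$ with zero diagonal and $\|D\|_F=1$. Put $\Omega_1=\Omega$ and $\Omega_2=\Omega+\Delta D$, so that the jump is $\Delta$. A **regular nodewise rule** is (2.1) with $g=\sum_ag_a^\Delta$, where:

- **(N1)** $g_a^\Delta(x)$ depends only on $x_a$ and $x_{\mathrm{ne}(a)}$.
- **(N2)** $\mathbb E_1[g_a^\Delta\mid X_{-a}]\ge0\ge\mathbb E_2[g_a^\Delta\mid X_{-a}]$.
- **(N3)** As $\Delta\downarrow0$, $g_a^\Delta/\Delta\to u_a$ in $L^4(\mathbb P_1)$, and $\sum_au_a$ is not almost surely zero.

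Condition (N2) says that each node's loss favors its true conditional distribution. The losses may be tuned using both true precision matrices. Examples include positively weighted least squares, Gaussian pseudo-likelihood, and Huber or absolute-error regression losses.

### 2.2 Two-step Conditional Likelihood Refinement

The inputs are a degree bound $d$, the constant $M$ and a block length $m$. Set
$$\varepsilon^2=4000\,Mpd\log(pn)/m.$$
For positive semidefinite $A,B$, define $\rho\ge0$ by
$$\rho(A,B)^2=\tfrac12\log\det\big(I+\tfrac{A+B}2\big)-\tfrac14\log\det(I+A)-\tfrac14\log\det(I+B).$$
This is half the S-divergence between $I+A$ and $I+B$. Sra (2016) proved that the square root of the S-divergence is a metric on positive definite matrices, so $\rho$ is a metric.

**Step 1: Initial estimation.** For $1\le i\le\lfloor n/m\rfloor$, let $\widehat\Sigma_i$ be the sample second moment matrix of block $i$, which consists of the times $(i-1)m<t\le im$. Compute
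$$\widehat\Omega_i\in\arg\min_A\big\{\tfrac12\operatorname{tr}(A\widehat\Sigma_iA)-\operatorname{tr}A\big\}\tag{2.2}$$
over $A\succeq0$ with diagonal entries at most $M$ and at most $d$ nonzero off-diagonal entries per row. Flag an interior block $i$ if $\rho(\widehat\Omega_{i-1},\widehat\Omega_{i+1})>\varepsilon$. Let $[l_j,r_j]$, $j=1,\dots,\widehat k$, be the maximal runs of flagged blocks, in time order.

**Step 2-1: Refined estimation.** Draw $Z^t\sim\mathcal N(0,I)$, independently of each other and of the data. Define
$$\ell_A(x,z)=\tfrac12(Ax-z)^\top(I+A)^{-1}(Ax-z)-\tfrac12\log\det(I+A).\tag{2.3}$$
With $A^-=\widehat\Omega_{l_j-1}$ and $A^+=\widehat\Omega_{r_j+1}$, let $\widehat\eta_j$ minimize
$$\sum_{(l_j-1)m<t\le u}\ell_{A^-}(X^t,Z^t)+\sum_{u<t\le r_jm}\ell_{A^+}(X^t,Z^t)$$
over integers $(l_j-1)m\le u\le r_jm$.

**Step 2-2: Confidence intervals.** For $\alpha\in(0,1)$, report
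$$\widehat\eta_j\pm13(1+\varepsilon^2)\log(8\widehat k/\alpha)\big/\rho(A^-,A^+)^2.\tag{2.4}$$

**Remark 2.1.** (Origin of the losses) The criterion (2.2) is score matching (Hyvärinen, 2005), also called the D-trace loss (Zhang and Zou, 2014). Up to a constant, (2.3) is the negative log-density of $X$ given $X+Z$, the recovery likelihood of Gao et al. (2021). We use it for two reasons. Its plug-in error is controlled by the score matching error, whatever the condition number (Lemma B.2). It also keeps, up to a constant, the worst-case information of the full likelihood (Lemma A.1).

## 3 Theoretical Properties

Section 3.1 introduces the graph parameters and assumptions. Section 3.2 gives the minimax rate, and Section 3.3 treats nodewise losses.

### 3.1 Basic Assumptions

Let
$$\vartheta=\max\{\|A\|:A\in\mathcal S(G),\ A\succeq0,\ \operatorname{diag}(A)=I\}.$$
This is the Lovász number of the complement of $G$. It lies between the clique number $w$ and the chromatic number of $G$ (Lovász, 1979). Write $\vartheta(S)$ for its value on the subgraph induced by $S$, and set $\vartheta_0=\max_a\vartheta(\mathrm{ne}(a))$. Then $\vartheta_0$ is at most $\vartheta$ and at most the maximum degree.

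Let $J(\Omega,D)=\operatorname{tr}(\Omega^{-1}D\Omega^{-1}D)$, which is twice the Fisher information in direction $D$. Define
$$\Lambda=\Lambda(G)=\sup_{\Omega\in\mathcal P_1(G),\ 0\ne D\in\mathcal S(G)}\frac{\|\operatorname{diag}(D)\Omega-D\|_F^2}{J(\Omega,D)}.\tag{3.1}$$
The matrix in the numerator is the derivative of $\Theta$ at $\Omega$ in direction $D$.

**Proposition 3.1.** (**Size of the graph parameter**) For every $G$,
$$\max\{\vartheta_0,\lfloor w^2/4\rfloor\}\le\Lambda\le4(\vartheta_0+1)^2.$$
If $G$ is triangle-free with maximum degree at most $d$, then $1\le\Lambda\le16$ and $\vartheta\le1+\min(\sqrt d,p^{1/3})$.

The bounds on $\vartheta$ are classical, and the exponent $1/3$ goes back to Kashin and Konyagin (1981). Put $c_M=(136M^4)^{-2}$.

**Assumption A.** All $\Omega_j$ belong to $\mathcal P_M(G)$ for an unknown graph $G$ of maximum degree at most $d$.

**Assumption B.** Every segment has length at least $4m$, and $m\ge1000\,d\log(pn)$.

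**Assumption C.** $c_M\Delta_j^2\ge4\Lambda\varepsilon^2$ for $j=1,\dots,k$.

With $\delta=4m/n$, Assumption C has the form $\delta\Delta_j^2/p\gtrsim\Lambda d\log(pn)/n$. For bounded $\Lambda$, this is the signal condition of WLZL with $d$ in place of their sparsity $s_*$ and without their extra power of the logarithm. Our comparisons refer to their main text, since their supplement was not available to us.

### 3.2 Main Result I: The Minimax Rate

**Theorem 3.2.** (**Estimation and inference**) Suppose Assumptions A–C hold, with $k\ge0$. There is an event $\mathcal E$ of probability at least $1-1/(pn)$ such that:

(1) $\widehat k=k$ on $\mathcal E$.

(2) For every $j$ and $h>0$,
$$\mathbb P(\mathcal E,\ |\widehat\eta_j-\eta_j|\ge h)\le8\exp\Big\{-\frac{c_M\,h\,\Delta_j^2}{8\Lambda(1+\varepsilon^2)}\Big\}.$$

(3) With probability at least $1-\alpha-1/(pn)$, $\widehat k=k$ and every interval (2.4) covers its change point.

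For fixed $M$, part (2) and Assumption C give $|\widehat\eta_j-\eta_j|=O_P(1+\Lambda/\Delta_j^2)$. This includes $p\gg n$, where $\varepsilon\ge1$ and the error is $O_P(1)$. The next theorem concerns small jumps, for which Assumption C forces $m\gtrsim pd\log(pn)$.

**Theorem 3.3.** (**Minimax rate for every graph**) Let $G$ have maximum degree at most $d$. Let $M\ge2$, $k\ge1$, $m\ge1000d\log(pn)$, $n\ge5(k+1)m$, and
$$4\Lambda\varepsilon^2/c_M\le\Delta^2\le\Lambda/128.$$
Consider the models (1.1) with $k$ change points that satisfy Assumptions A and B and have $\min_j\Delta_j\ge\Delta$.

(1) In every such model, with probability at least $1-\alpha-1/(pn)$,
$$\widehat k=k\quad\text{and}\quad\max_j|\widehat\eta_j-\eta_j|\le\frac{16\Lambda\log(8k/\alpha)}{c_M\Delta^2}.$$

(2) For every estimator $\bar\eta$, even one that knows $k$ and all the precision matrices, there is such a model in which
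$$\mathbb P\Big(\max_j|\bar\eta_j-\eta_j|\ge\frac{\Lambda\log(2k)}{32\Delta^2}\Big)\ge\frac14.$$

**Remark 3.4.** (Computation) The procedure needs $\lfloor n/m\rfloor$ graph fits, but (2.2) is a combinatorial problem. A convex version is available under the usual Lasso conditions. Suppose in addition that $(\Sigma_j)_{aa}\le M$, that $m\ge CM^2d^2\log(pn)$, and that
$$x^\top\Sigma_jx\ge\|x_S\|^2/M\quad\text{whenever }|S|\le d+1\text{ and }\|x_{S^c}\|_1\le3\|x_S\|_1.$$
Add the penalty $\lambda\sum_{a,b}|A_{ab}|$ to (2.2), with $\lambda=CM\sqrt{\log(pn)/m}$, and minimize over $A\succeq0$ with $\max_a\|A_a\|_1\le2Md$. Theorem 3.2 then holds with $\varepsilon^2=CM^3pd\log(pn)/m$ throughout (Appendix B).

### 3.3 Main Result II: Limits of Nodewise Losses

**Theorem 3.5.** (**The least squares oracle**) Let $k=1$, and let $G$ be any graph.

(1) For $\Omega_1,\Omega_2\in\mathcal P_M(G)$ with jump $\Delta>0$, and every $h>0$,
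$$\mathbb P(|\ddot\eta-\eta|\ge h)\le\frac1h\Big(\frac{32M^2\vartheta\vartheta_0}{\Delta^2}+8\Big).$$

(2) If $0<\Delta^2\le c\vartheta$, there are $\Omega_1,\Omega_2\in\mathcal P_1(G)$ with jump $\Delta$ such that, whenever $\eta\ge\vartheta/\Delta^2$,
$$\mathbb P(|\ddot\eta-\eta|\ge c\vartheta/\Delta^2)\ge1/4.$$

The two bounds match on every triangle-free graph, since there $\vartheta_0=1$. Changing the nodewise loss does not remove the worst-case gap to Theorem 3.3.

**Theorem 3.6.** (**All regular nodewise rules**) For $p>d\ge C$, there are a triangle-free graph $G$ on $p$ nodes of maximum degree at most $d$, and a pair $(\Omega,D)$ as in Section 2.1, with the following property. Fix $p,d$, and let $\Delta\downarrow0$ with $\eta\Delta^2\to\infty$. Then every regular nodewise rule satisfies
$$\liminf\ \mathbb P\Big(|\widehat\eta_g-\eta|\ge\frac{c\min(\sqrt d,p^{1/3})}{\Delta^2}\Big)\ge\frac14.$$

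By Proposition 3.1 and Theorem 3.5(1), least squares attains this order on all triangle-free graphs. Table 1 collects the consequences.

**Table 1:** Order of the factor multiplying $\Delta^{-2}$ in the worst-case error, for one small jump, long segments and fixed $M\ge2$.

| Graph | Least squares oracle | Minimax |
|---|---|---|
| Bounded chromatic number | $1$ | $1$ |
| Any given triangle-free graph | $\vartheta$ | $1$ |
| Worst triangle-free graph of degree at most $d$ | $\min(\sqrt d,p^{1/3})$ | $1$ |
| Perfect graph with clique number $w$ | $w^2$ | $w^2$ |
| Worst graph of degree at most $d<p$ | $d^2$ | $d^2$ |

**Remark 3.7.** Let $M$ be fixed, $\psi^2=\Delta^2/p\to0$ and $\vartheta\vartheta_0=o(p)$. The last condition holds for all triangle-free graphs, and whenever $d=o(\sqrt p)$. Theorem 3.5(1) gives $\psi^2(\ddot\eta-\eta)\to0$ in probability. On these graphs, the oracle therefore has no nondegenerate limit on the scale $\psi^{-2}$ used by Kaul et al. (2020) and WLZL. If $\|\Omega_1\|$ and $\|\Omega_2\|$ are bounded, the same proof gives error $O_P(1+\Delta^{-2})$. The growing factors in Table 1 thus require large eigenvalues.

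## 4 An Explicit Example

This section constructs the model of Theorem 3.6. For $r$ not divisible by 3, Alon (1994) constructs a triangle-free Cayley graph of $\mathbb Z_2^{3r}$ with $N=2^{3r}$ nodes and degree $d'=2^{r-1}(2^{r-1}-1)$. All its adjacency eigenvalues, other than the largest, have modulus at most $\lambda=C_02^r$ for a universal $C_0$. Take the largest such $r$ with $2N\le p$ and $d'+1\le d$. Then $2^r\ge c\min(\sqrt d,p^{1/3})$, and $d'\ge5\lambda$ when $d$ is large.

Let $G$ consist of two copies $S,T$ of this graph, an edge from each $a\in S$ to its copy $a'\in T$, and $p-2N$ isolated nodes. It is triangle-free and has maximum degree $d'+1$.

Let $A$ be the adjacency matrix of Alon's graph. Fix a nontrivial character $\chi\in\{\pm1\}^N$, with $A\chi=\lambda_\chi\chi$, and put $A'_{ab}=\chi_aA_{ab}\chi_b$. Define
$$\Omega_S=I+\frac A{4\lambda}-\gamma A',\qquad\Omega_T=I+\frac{A'}{4\lambda}-\gamma A,\qquad\gamma=\frac{1+\lambda_\chi/(4\lambda)-1/N}{d'}.$$
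Note that $0<\gamma\lambda\le1/4$. Let $\Omega=\Omega_S\oplus\Omega_T\oplus I$. Let $D$ have entries $D_{aa'}=D_{a'a}=(2N)^{-1/2}$ for $a\in S$, and zeros elsewhere.

The characters diagonalize both $A$ and $A'$. The eigenvalue of $A'$ at a character is that of $A$ at its product with $\chi$. With $L=1+d'/(4\lambda)-\gamma\lambda_\chi$, the eigenvalues are therefore:

| Eigenvector | $\Omega_S$ | $\Omega_T$ |
|---|---|---|
| $\phi_0=\mathbf 1/\sqrt N$ | $L$ | $1/N$ |
| $\phi_1=\chi/\sqrt N$ | $1/N$ | $L$ |
| Other characters | in $[1/2,3/2]$ | in $[1/2,3/2]$ |

Hence $\Omega\in\mathcal P_1(G)$ and
$$L\ge d'/(4\lambda)\ge c\min(\sqrt d,p^{1/3}).\tag{4.1}$$
All variables in $S\cup T$ have the same variance $\tau=\operatorname{tr}(\Sigma_S)/N\in[1,3]$. Also $x^\top\Sigma x\ge\frac23(\|x\|^2-\|x\|_1^2/N)$. Since $d'\le N^{2/3}$, the restricted eigenvalue condition holds at the degree of $G$ for large $N$. The usual Lasso conditions thus do not exclude this example.

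The mechanism is as follows. Each copy carries a strong common factor, and the residuals of the other copy have variance $L$ in the same direction. Their product adds noise to the summed nodewise losses. No node can remove the factor, because it sees only one variable of the other copy.

## 5 Summary

Under bounded conditional variances and the spacing and signal conditions of Theorem 3.3, the minimax localization error is of order $\Lambda(G)\log(2k)/\Delta^2$. On triangle-free graphs it is free of the dimension, whereas for small jumps regular nodewise losses lose a factor of order $p^{1/3}$ in the worst case. For general graphs, Proposition 3.1 determines $\Lambda$ only up to squaring, and a sharper combinatorial description remains open. We do not claim that Assumption C is necessary, and the constants are not tuned for practice.

## References

Alon, N. (1994). Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics* **1** R12.

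Besag, J. (1977). Efficiency of pseudolikelihood estimation for simple Gaussian fields. *Biometrika* **64** 616–618.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* **1** 317–366.

Gao, R., Song, Y., Poole, B., Wu, Y. N. and Kingma, D. P. (2021). Learning energy-based models by diffusion recovery likelihood. *ICLR*.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* **6** 695–709.

Jog, V. and Loh, P.-L. (2015). On model misspecification and KL separation for Gaussian graphical models. *IEEE ISIT*.

Kashin, B. S. and Konyagin, S. V. (1981). On systems of vectors in a Hilbert space. *Trudy Mat. Inst. Steklov* **157** 64–67.

Kaul, A., Zhang, H., Tsampourakis, K. and Michailidis, G. (2020). Inference on the change point for high dimensional dynamic graphical models. *arXiv:2005.09711*.

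Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: The view from isoperimetry. *ICLR*.

Kyng, R., Luh, K. and Song, Z. (2020). Four deviations suffice for rank 1 matrices. *Advances in Mathematics* **375** 107366.

Li, W., Wang, D. and Rinaldo, A. (2023). Divide and conquer dynamic programming: An almost linear time change point detection methodology in high dimensions. *ICML*.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* **25** 1–7.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* **182** 327–350.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *The Annals of Statistics* **34** 1436–1462.

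Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* **11** 2241–2259.

Sra, S. (2016). Positive definite matrices and the S-divergence. *Proceedings of the American Mathematical Society* **144** 2787–2797.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *The Annals of Statistics* **51** 1586–1610.

Wang, X., Liu, B., Zhang, X. and Liu, Y. Efficient oracle-based estimation and inference for multiple change points in high-dimensional Gaussian graphical models. Manuscript.

Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika* **101** 103–120.

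## Appendix A: Graph Inequalities

If $A\in\mathcal S(G)$ is positive semidefinite with diagonal entries at most $M$, then
$$x^\top Ax\le M\vartheta(S)\|x\|^2\quad\text{for }x\text{ supported on }S.\tag{A.1}$$
To see this, raise the diagonal of $A/M$ to one and restrict to $S$.

**Proof of Proposition 3.1.** *Lower bound.* Let $S,T$ be disjoint nonempty sets with all edges between them present. Let $A_S,A_T$ attain $\vartheta(S),\vartheta(T)$, with unit top eigenvectors $x,y$. Take
$$\Omega=tI+(1-t)(A_S\oplus A_T\oplus I),\qquad D=xy^\top+yx^\top.$$
Then $\operatorname{diag}(D)=0$, $\|D\|_F^2=2$ and $J=2(x^\top\Sigma x)(y^\top\Sigma y)$. Letting $t\downarrow0$ gives $\Lambda\ge\vartheta(S)\vartheta(T)$. Apply this to a node and its neighborhood, and to two halves of a maximum clique.

*Upper bound.* Let $\Omega\in\mathcal P_1(G)$, $0\ne D\in\mathcal S(G)$ and $q=\vartheta_0+1$. For $x$ supported on $\{a\}\cup\mathrm{ne}(a)$, (A.1) gives
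$$\|x\|_\Omega\le|x_a|+\sqrt{\vartheta_0}\,\|x_{\mathrm{ne}(a)}\|\le\sqrt q\,\|x\|.$$
Apply this to the columns of $D$ and of $\Omega$. Since $\|\Omega_a\|^2=e_a^\top\Omega\Omega_a\le\|\Omega_a\|_\Omega$, we obtain
$$\operatorname{tr}(D\Omega D)\le q\|D\|_F^2,\qquad\|\Omega_a\|^2\le q.\tag{A.2}$$
Write $D$ as $(\widetilde D_{il})$ in an orthonormal eigenbasis of $\Omega$, with eigenvalues $\lambda_i$. The weights $\pi_{il}=\widetilde D_{il}^2/\|D\|_F^2$ sum to one, and (A.2) says that $\sum\pi_{il}(\lambda_i+\lambda_l)/2\le q$. By Jensen's inequality,
$$\frac J{\|D\|_F^2}=\sum_{i,l}\frac{\pi_{il}}{\lambda_i\lambda_l}\ge\sum_{i,l}\pi_{il}\Big(\frac{\lambda_i+\lambda_l}2\Big)^{-2}\ge q^{-2}.$$
Next let $F=\operatorname{diag}(D)$. By (A.2), $\operatorname{tr}(F\Omega F\Omega)=\sum_{a,b}F_{aa}F_{bb}\omega_{ab}^2\le q\|F\|_F^2$. Cauchy–Schwarz gives
$$\|F\|_F^4=\{\operatorname{tr}(FD)\}^2\le J\operatorname{tr}(F\Omega F\Omega).$$
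So $\|F\|_F^2\le qJ$ and $\|F\Omega\|_F^2\le q^2J$. Hence $\|F\Omega-D\|_F\le2q\sqrt J$.

*Triangle-free graphs.* Here $\vartheta_0=1$. Let $I+W$ attain $\vartheta$. The column bound in (A.2) holds for semidefinite matrices too, so $\|W_a\|\le1$ and $\|W\|\le\max_a\|W_a\|_1\le\sqrt d$. Moreover $\operatorname{tr}W^3=0$ and all eigenvalues of $W$ are at least $-1$. Thus $(\vartheta-1)^3\le p$. ∎

**Lemma A.1.** For $\Omega,\Omega'\in\mathcal P_M(G)$, we have $\rho(\Omega,\Omega')^2\ge c_M\|\Theta(\Omega')-\Theta(\Omega)\|_F^2/\Lambda$.

**Proof.** Put $D=\Omega'-\Omega$ and $\varphi(t)=-\log\det(I+\Omega+tD)$. For some $t\in[0,1]$, with $A=I+\Omega+tD$ and $J=J(A,D)$,
$$\rho(\Omega,\Omega')^2=\tfrac14\{\varphi(0)+\varphi(1)-2\varphi(1/2)\}=\varphi''(t)/16=J/16.$$
Multiply $A$ and $D$ on both sides by $\operatorname{diag}(A)^{-1/2}$ to obtain $\bar A\in\mathcal P_1(G)$ and $\bar D$. This leaves $J$ unchanged. Let $P$ and $Q$ be the off-diagonal parts of $\bar D$ and $\operatorname{diag}(\bar D)\bar A$.

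Apply (3.1) at $\bar A$ and at $(I+\bar A)/2\succeq\bar A/2$. Since $J$ is decreasing in its first argument,
$$\|Q-P\|_F\le\sqrt{\Lambda J},\qquad\|Q/2-P\|_F\le2\sqrt{\Lambda J}.$$
Thus $\|Q\|_F\le6\sqrt{\Lambda J}$ and $\|P\|_F\le5\sqrt{\Lambda J}$. For $a\ne b$,
$$\Theta(\Omega')_{ab}-\Theta(\Omega)_{ab}=\frac{\omega_{ab}D_{aa}-\omega_{aa}D_{ab}}{\omega_{aa}\omega'_{aa}}=\frac{A_{ab}D_{aa}-(A_{aa}-1)D_{ab}}{\omega_{aa}\omega'_{aa}}.\tag{A.3}$$
As $0<A_{aa}-1\le M$, the modulus is at most $M^2(4M^2|Q_{ab}|+2M^2|P_{ab}|)$. The jump is therefore at most $34M^4\sqrt{\Lambda J}=136M^4\sqrt\Lambda\,\rho(\Omega,\Omega')$. ∎

## Appendix B: Proof of Theorem 3.2

Call $A\succeq0$ *accurate for* $\Omega$ if $E=A-\Omega$ satisfies $\operatorname{tr}(E\Sigma E)\le\varepsilon^2$. Let $\mathcal E$ be the event that every block contained in one segment has a fit that is accurate for that segment.

**Lemma B.1.** $\mathbb P(\mathcal E)\ge1-1/(pn)$.

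**Proof.** The singular values of an $m\times q$ standard Gaussian matrix, $q\le m$, lie within $\sqrt q+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $q=\min(2d+1,p)$ and $t^2=12d\log(pn)$. Whiten each set of $q$ coordinates, and take a union bound over at most $p^{3d}$ sets and $n$ blocks. With probability at least $1-1/(pn)$, every block contained in one segment satisfies
$$|x^\top(\widehat\Sigma-\Sigma)y|\le\gamma\|x\|_\Sigma\|y\|_\Sigma,\qquad\gamma^2=243\,d\log(pn)/m\le1/4,$$
for all $x,y$ supported on a common set of size $q$.

Let $E=\widehat\Omega-\Omega$. The columns $E_a,\Omega_a$ have such a common support. Since $\Omega$ is feasible in (2.2),
$$\tfrac14\operatorname{tr}(E\Sigma E)\le\tfrac12\operatorname{tr}(E\widehat\Sigma E)\le\sum_aE_a^\top(\Sigma-\widehat\Sigma)\Omega_a\le\gamma\sqrt{Mp\operatorname{tr}(E\Sigma E)},$$
where we used $\|\Omega_a\|_\Sigma^2=\omega_{aa}\le M$. Hence $\operatorname{tr}(E\Sigma E)\le16\gamma^2Mp\le\varepsilon^2$. ∎

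**Lemma B.2.** Let $X\sim\mathcal N(0,\Sigma)$ and $Z\sim\mathcal N(0,I)$ be independent. Put $\zeta_A=\ell_A(X,Z)-\ell_\Omega(X,Z)$ and $s=1/\{4(1+\varepsilon^2)\}$.

(1) For every $A\succeq0$, $\mathbb Ee^{-\zeta_A/2}\le e^{-\rho(\Omega,A)^2}$.

(2) If $A$ is accurate for $\Omega$, then $\rho(\Omega,A)\le\varepsilon/4$ and $\mathbb Ee^{s\zeta_A}\le e^{s\varepsilon^2}$.

**Proof.** Put $Y=X+Z$, $K=I+\Omega$ and $K'=I+A$. Let $q_A(\cdot\mid y)$ be the density of $\mathcal N(K'^{-1}y,K'^{-1})$. Then $q_\Omega$ is the conditional density of $X$ given $Y$, and $\zeta_A=\log\{q_\Omega(X\mid Y)/q_A(X\mid Y)\}$.

(1) We have $\mathbb E[e^{-\zeta_A/2}\mid Y]=\int\sqrt{q_\Omega q_A}$. Two Gaussians with precisions $K,K'$ and equal means have affinity $e^{-\rho(\Omega,A)^2}$. Unequal means only reduce it.

(2) Let $\mu_i$ be the eigenvalues of $K^{-1}K'$. Since $K^{-1}\preceq\Sigma$ and $K'^{-1}\preceq I$,
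$$\rho(\Omega,A)^2=\frac14\sum_i\log\Big(1+\frac{(\mu_i-1)^2}{4\mu_i}\Big)\le\frac{\operatorname{tr}(K^{-1}EK'^{-1}E)}{16}\le\frac{\varepsilon^2}{16}.$$
The covariance of $AX-Z$ is $K'+E+E\Sigma E$. Writing $\bar\zeta=\mathbb E\zeta_A$, we get
$$2\bar\zeta=\operatorname{tr}(K'^{-1}E\Sigma E)+\{\operatorname{tr}(K'^{-1}E)-\log\det K'+\log\det K\}\le\varepsilon^2,$$
because the term in braces is nonpositive by concavity of $\log\det$.

Multiplying $q_\Omega$ and $q_A$ by the density of $Y$ gives two centered Gaussian densities on $\mathbb R^{2p}$. Hence $\zeta_A$ has the law of $\frac12\sum_i\{(\nu_i-1)\xi_i^2-\log\nu_i\}$, for some $\nu_i>0$ and independent standard normal $\xi_i$. Let $\bar\nu=\max(1,\max_i\nu_i)$. The elementary inequalities
$$\nu-1-\log\nu\ge\frac\nu2-1,\qquad\nu-1-\log\nu\ge\frac{(\nu-1)^2}{2\max(1,\nu)}$$
give $\bar\nu\le2(1+\varepsilon^2)$ and $\sum_i(\nu_i-1)^2\le4\bar\nu\bar\zeta$. In particular, $s|\nu_i-1|\le s\bar\nu\le1/2$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
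$$\log\mathbb Ee^{s\zeta_A}\le s\bar\zeta+2s^2\bar\nu\bar\zeta\le2s\bar\zeta\le s\varepsilon^2.\qquad∎$$

**Proof of Theorem 3.2.** Put $b_j=\rho(\Omega_j,\Omega_{j+1})^2$. Lemma A.1 and Assumption C give $b_j\ge c_M\Delta_j^2/\Lambda\ge4\varepsilon^2$.

(1) Let block $i_j$ contain $\eta_j$. By Assumption B, these indices are at least 4 apart and lie in $[4,\lfloor n/m\rfloor-3]$. Work on $\mathcal E$, and use Lemma B.2(2) with the triangle inequality.

If $|i-i_j|\ge2$ for all $j$, blocks $i-1$ and $i+1$ lie in the same segment. Their fits are within $\varepsilon/2$, so $i$ is not flagged. At $i=i_j$ the distance is at least $\sqrt{b_j}-\varepsilon/2>\varepsilon$, so $i_j$ is flagged. There are thus exactly $k$ runs, and
$$(l_j,r_j)\in\{i_j-1,i_j\}\times\{i_j,i_j+1\}.$$

(2) Fix one of these four pairs $(l,r)$, and consider Step 2-1 run with that pair. Blocks $l-1$ and $r+1$ lie in segments $j$ and $j+1$. Their fits $A^-,A^+$ are independent of the observations in the search window. Condition on these fits, and suppose that both are accurate. Then
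$$\rho(\Omega_j,A^+)^2\ge(\sqrt{b_j}-\varepsilon/4)^2\ge3b_j/4.$$
To the left of $\eta_j$, the loss increments $\xi_t=(\ell_{A^+}-\ell_{A^-})(X^t,Z^t)$ are independent copies of $\zeta_{A^+}-\zeta_{A^-}$, with $\Omega=\Omega_j$. Cauchy–Schwarz, Jensen's inequality and Lemma B.2 give
$$\mathbb Ee^{-s\xi_t/2}\le\big(\mathbb Ee^{-\zeta_{A^+}/2}\big)^{s}\big(\mathbb Ee^{s\zeta_{A^-}}\big)^{1/2}\le e^{-3sb_j/4+sb_j/8}\le e^{-sb_j/2}.$$
Therefore $\exp\{\frac s2(ib_j-\sum_{\eta_j-i<t\le\eta_j}\xi_t)\}$ is a nonnegative supermartingale in $i$, starting at one. If the minimizer is at most $\eta_j-h$, this process reaches $e^{shb_j/2}$. By Ville's inequality, that has probability at most $e^{-shb_j/2}$.

The right side is symmetric. Summing over the two sides and four pairs gives
$$\mathbb P(\mathcal E,\ |\widehat\eta_j-\eta_j|\ge h)\le8\exp\big[-hb_j/\{8(1+\varepsilon^2)\}\big].\tag{B.1}$$

(3) On $\mathcal E$, $\rho(A^-,A^+)^2\le(\sqrt{b_j}+\varepsilon/2)^2\le25b_j/16$. The half-width in (2.4) is thus at least $8(1+\varepsilon^2)\log(8k/\alpha)/b_j$. Apply (B.1) and sum over $j$. ∎

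**Proof of Remark 3.4.** Only Lemma B.1 needs replacing. Theorem 1 of Raskutti et al. (2010) gives, with probability at least $1-Ce^{-cm}$,
$$\|x\|_{\widehat\Sigma}\ge\tfrac14\|x\|_\Sigma-9\sqrt{M\log(p)/m}\,\|x\|_1\quad\text{for all }x.$$
The entries of $\widehat\Sigma\Omega-I$ are centered averages of products of Gaussians with variances at most $M$. Bernstein's inequality bounds their moduli by $\lambda/4$. Both statements hold for all blocks contained in one segment with probability at least $1-1/(pn)$.

Since $\|E_a\|_1\le4Md$, the condition on $m$ gives $\frac12\|E_a\|_{\widehat\Sigma}^2\ge\frac1{64}\|E_a\|_\Sigma^2-\frac\lambda4\|E_a\|_1$. Let $S_a$ be the support of $\Omega_a$. Comparing the objective with its value at the feasible point $\Omega$ gives
$$\tfrac1{64}\operatorname{tr}(E\Sigma E)\le\tfrac\lambda2\sum_a\big(3\|(E_a)_{S_a}\|_1-\|(E_a)_{S_a^c}\|_1\big).$$
If a summand is positive, the restricted eigenvalue condition applies to $E_a$ and bounds it by $3\sqrt{2dM}\|E_a\|_\Sigma$. Hence $\operatorname{tr}(E\Sigma E)\le CM\lambda^2pd$. ∎

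## Appendix C: Proof of Theorem 3.3

The conditions imply $\varepsilon\le1$, so (1) follows from Theorem 3.2 and a union bound.

For (2), choose $(\Omega,D)$ whose ratio in (3.1) is at least $\Lambda/2$. Scale $D$ so that $\|\operatorname{diag}(D)\Omega-D\|_F=2\Delta$. The eigenvalues $x_i$ of $\Sigma^{1/2}D\Sigma^{1/2}$ then satisfy
$$J=\sum_ix_i^2\le8\Delta^2/\Lambda\le1/16.$$
So $\Omega'=\Omega+D$ lies between $\frac34\Omega$ and $\frac54\Omega$, and belongs to $\mathcal P_M(G)$. By the first equality in (A.3), the jump is at least $\frac45\cdot2\Delta\ge\Delta$.

In either direction, the likelihood ratio of the two Gaussian laws has second moment $\prod_i(1-y_i)^{-1/2}$, with $y_i=x_i^2$ or $y_i=x_i^2/(1+x_i)^2$. In both cases $y_i\le16x_i^2/9\le1/9$. Since $-\frac12\log(1-y)\le9y/16$ on $[0,1/9]$, the second moment is at most $e^J$.

Let the segments alternate between $\Omega$ and $\Omega'$, and put $h=\lfloor\Lambda\log(2k)/(8\Delta^2)\rfloor$. The bounds on $\Delta$ give $1\le h\le m$ and $h/2\ge\Lambda\log(2k)/(32\Delta^2)$. Under the law $Q_0$, the change points are $5m,10m,\dots,5km$. Under $Q_j$, the $j$-th one is moved $h$ steps to the right. All these models are admissible, and
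$$\mathbb E_{Q_0}(dQ_j/dQ_0)^2\le e^{hJ}\le2k.$$
Let $B_j$ be the event that $\bar\eta$ is at maximum distance less than $h/2$ from the change point vector of $Q_j$. These events are disjoint. Suppose that $Q_j(B_j)\ge3/4$ for all $j=0,\dots,k$. Then $Q_0(B_j)\le1/(4k)$ for some $j\ge1$, and Cauchy–Schwarz gives
$$9/16\le Q_j(B_j)^2\le2k\,Q_0(B_j)\le1/2,$$
a contradiction. ∎

## Appendix D: Proof of Theorem 3.5

For a rule (2.1), write $R_1=\mathbb E_1g$, $R_2=-\mathbb E_2g$ and $\sigma_i^2=\operatorname{Var}_i(g)$. Let $\mathcal W(i)$ be the total loss at $\eta+i$ minus that at $\eta$. It is a two-sided random walk with drift $R_1$ to the left and $R_2$ to the right. For $X\sim\mathcal N(0,\Sigma)$ and any square matrix $Q$, we use
$$\operatorname{Var}(X^\top QX)=\operatorname{tr}(Q\Sigma Q^\top\Sigma)+\operatorname{tr}(Q\Sigma Q\Sigma)\le2\operatorname{tr}(Q\Sigma Q^\top\Sigma).\tag{D.1}$$

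**Proof of part (1).** Under $\mathbb P_1$, put $\epsilon=X-\Theta(\Omega_1)X$ and $B=\Theta(\Omega_2)-\Theta(\Omega_1)$. Then $g=-2\epsilon^\top BX+\|BX\|^2$. Since $\epsilon_a$ is independent of $X_{-a}$ and $B_{aa}=0$, we have $R_1=\operatorname{tr}(B\Sigma_1B^\top)$.

Each row $x$ of $B$ is supported on a neighborhood, and $\|x\|^2\le\|x\|_{\Sigma_1}\|x\|_{\Omega_1}$. So (A.1) gives $R_1\ge\Delta^2/(M\vartheta_0)$. The covariance of $\epsilon$ is $\operatorname{diag}(\Omega_1)^{-1}\Omega_1\operatorname{diag}(\Omega_1)^{-1}$, which has norm at most $M\vartheta$ by (A.1). By (D.1), $\operatorname{Var}(\epsilon^\top BX)\le2M\vartheta R_1$ and $\operatorname{Var}\|BX\|^2\le2R_1^2$. The same holds under $\mathbb P_2$, so
$$\sigma_i^2\le16M\vartheta R_i+4R_i^2,\qquad i=1,2.\tag{D.2}$$
Sample means form a reverse martingale. By Doob's inequality, side $i$ of $\mathcal W$ is nonpositive at some distance at least $h$ with probability at most $\sigma_i^2/(hR_i^2)$. Adding the two bounds proves (1). ∎

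**Lemma D.1.** Suppose $R_1,R_2\ge0$ and $\sigma_1>0$, and let $\beta=\mathbb E_1|g-R_1|^3/\sigma_1^3$. If an integer $H<\eta$ satisfies $H\ge100\beta^2$ and $100HR_1^2\le\sigma_1^2$, then
$$\mathbb P(|\widehat\eta_g-\eta|>h)\ge\frac14,\qquad\text{where }h=\frac{H\sigma_1^2}{2000(\sigma_1^2+\sigma_2^2)}.$$

**Proof.** Put $x=0.1\sigma_1\sqrt H\ge HR_1$. The Berry–Esseen theorem gives $\mathbb P\{\mathcal W(-H)\le-x\}\ge\Phi(-0.2)-0.1>0.32$. Since the drifts are nonnegative, Kolmogorov's inequality gives
$$\mathbb P\Big\{\min_{|i|\le h}\mathcal W(i)\le-x\Big\}\le\frac{h(\sigma_1^2+\sigma_2^2)}{x^2}=0.05.$$
If the first event occurs and the second does not, no minimizer is within $h$ of $\eta$. ∎

**Lemma D.2.** For every $G$ there are $\Omega\in\mathcal P_1(G)$ and $D\in\mathcal S(G)$, with zero diagonal and $\|D\|_F=1$, such that
$$\operatorname{tr}(D\Sigma D)\le3,\qquad\operatorname{tr}(D\Omega D\Sigma)\ge\vartheta/1024,\qquad\|\Sigma^{1/2}D\Sigma^{1/2}\|^2\le512/\vartheta.$$

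**Proof.** If $\vartheta\le1024$, take $\Omega=I$ and let $D$ be supported on one edge. Otherwise, let $V^\top V$ attain $\vartheta$, where $V$ has unit columns $v_a$.

We use Corollary 1.6 of Kyng et al. (2020), which strengthens the Kadison–Singer theorem of Marcus et al. (2015): for any vectors $v_a$, there are signs such that
$$\Big\|\sum_a\pm v_av_a^\top\Big\|\le4\Big\|\sum_a(v_av_a^\top)^2\Big\|^{1/2}.$$
The signs partition the nodes into $S$ and $T$. Put $F_S=V_SV_S^\top$ and $F_T=V_TV_T^\top$, and label the parts so that $L=\|F_T\|\ge\vartheta/2$. Then $\|F_S-F_T\|\le4\sqrt\vartheta\le L/4$.

Put $A_S=V_S^\top V_S$, $A_T=V_T^\top V_T$ and $W=V_S^\top V_T$. Let $x_i$ be orthonormal eigenvectors of $A_T$, with eigenvalues $L=\mu_1\ge\mu_2\ge\cdots$. Set $\pi_i=\|Wx_i\|^2$, so that $\sum_i\pi_i=\|W\|_F^2$.

Call $i$ *high* if $\mu_i>L/2$. For high $i$, the vector $y_i=V_Tx_i/\sqrt{\mu_i}$ is a unit eigenvector of $F_T$ with eigenvalue $\mu_i$. Hence $f_i=y_i^\top F_Sy_i\ge\mu_i-L/4\ge L/4$, and
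$$\pi_i=\mu_if_i,\qquad(Wx_i)^\top A_S(Wx_i)=\mu_i\|F_Sy_i\|^2\ge\mu_if_i^2\ge\pi_iL/4.\tag{D.3}$$
In particular, $\pi_1\ge3L^2/4$. For $z>L$, define
$$\Omega=\frac{I+A_S}2\oplus\frac{zI-A_T}{z-1}\in\mathcal P_1(G),\qquad D=\frac1{\sqrt2\|W\|_F}\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$
The eigenvalues of $\Sigma_T$ are $s_i=(z-1)/(z-\mu_i)$. The continuous function $z\mapsto\sum_i\pi_is_i$ tends to infinity as $z\downarrow L$, and to $\|W\|_F^2$ as $z\to\infty$. Choose $z$ so that it equals $4\|W\|_F^2$. Since $s_i\le2$ unless $i$ is high, the high indices contribute at least $2\|W\|_F^2$.

We now check the three bounds. First, $\Sigma_S\preceq2I$ gives $\operatorname{tr}(D\Sigma D)\le(4+2)/2=3$. Second, $\Omega_S\succeq A_S/2$ and (D.3) give
$$\operatorname{tr}(D\Omega D\Sigma)\ge\frac{\operatorname{tr}(W^\top\Omega_SW\Sigma_T)}{2\|W\|_F^2}\ge\frac L8\ge\frac\vartheta{16}.$$
Third, $\|\Sigma_S^{1/2}V_S^\top\|^2\le2$ and $\|V_T\Sigma_T^{1/2}\|^2=Ls_1$, so
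$$\|\Sigma^{1/2}D\Sigma^{1/2}\|^2\le\frac{Ls_1}{\|W\|_F^2}\le\frac{4L}{\pi_1}\le\frac{16}{3L}\le\frac{11}\vartheta.\qquad∎$$

**Proof of part (2).** Take $\Omega_1=\Omega$ and $\Omega_2=\Omega+\Delta D$ from Lemma D.2. If $\Delta^2\le c\vartheta$ with $c$ small, then $\Omega_2\succeq\Omega/2$. Thus $\Omega_2\in\mathcal P_1(G)$, $R_1\le3\Delta^2$ and $R_2\le6\Delta^2$. By (D.2), $\sigma_1^2+\sigma_2^2\le C\vartheta\Delta^2$.

Here $g=2\Delta X^\top\Omega DX+\Delta^2\|DX\|^2$. By (D.1), $\operatorname{Var}_1(X^\top\Omega DX)=\operatorname{tr}(D\Omega D\Sigma)+1$. For small $c$ it follows that
$$\sigma_1\ge\Delta\sqrt\vartheta/16-3\sqrt2\Delta^2\ge\Delta\sqrt\vartheta/32.$$
A Gaussian quadratic form has kurtosis at most 15, so $\beta\le8$. For small $c$, Lemma D.1 applies with $H=\lfloor10^{-6}\vartheta/\Delta^2\rfloor$ and proves the claim. ∎

## Appendix E: Proof of Theorem 3.6

Use the model of Section 4. Fix a regular nodewise rule, and put $U=\sum_au_a$.

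*Step 1: Local expansion.* Let $\mathcal L_\Delta=d\mathbb P_2/d\mathbb P_1$. As $\Delta\downarrow0$,
$$\frac{\mathcal L_\Delta-1}\Delta\to s=\tfrac12\operatorname{tr}(D\Sigma)-\tfrac12X^\top DX=-\frac{X_S^\top X_T}{\sqrt{2N}}\quad\text{in }L^2(\mathbb P_1).$$
For every bounded nonnegative function $f$ of $X_{-a}$, (N2) gives $\mathbb E_1[fg_a^\Delta]\ge0\ge\mathbb E_1[f\mathcal L_\Delta g_a^\Delta]$. Dividing by $\Delta$ and passing to the limit yields
$$\mathbb E_1[u_a\mid X_{-a}]=0.\tag{E.1}$$
By (N2), $R_1,R_2\ge0$. By (N3) and (E.1), the ratio $\beta$ of Lemma D.1 stays bounded, and
$$\frac{\sigma_i^2}{\Delta^2}\to\mathbb E_1U^2>0,\qquad\frac{R_1+R_2}{\Delta^2}=\frac{\mathbb E_1[g(1-\mathcal L_\Delta)]}{\Delta^2}\to-\mathbb E_1[Us].\tag{E.2}$$

*Step 2: A surrogate score.* We construct a variable of small variance that has the same covariance as $s$ with every $u_a$. Let $\Pi=\phi_0\phi_0^\top+\phi_1\phi_1^\top$. All diagonal entries of $\Pi\Sigma_S$ and $\Pi\Sigma_T$ equal $1+1/(NL)$. Set $\mu=\tau/\{1+1/(NL)\}\le3$, so that $(I-\mu\Pi)\Sigma_S$ and $(I-\mu\Pi)\Sigma_T$ have zero diagonals. Define
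$$\widetilde s=-\frac{\mu X_S^\top\Pi X_T}{\sqrt{2N}},\qquad\text{for which}\quad\mathbb E_1\widetilde s^{\,2}=\frac{\mu^2}{2N}\operatorname{tr}(\Pi\Sigma_S\Pi\Sigma_T)=\frac{\mu^2}L\le\frac9L.$$
We have $\sqrt{2N}(\widetilde s-s)=\sum_{b\in S}X_bY_b$, where $Y=(I-\mu\Pi)X_T$.

Fix $a\in S$. By (E.1), $\mathbb E_1[u_aX_bY_b]=0$ for $b\ne a$. The centered Gaussian variable $Y_a$ is uncorrelated with $X_S$, and it is uncorrelated with $X_{a'}$ by the choice of $\mu$. It is therefore independent of $(X_S,X_{a'})$. By (N1), $u_aX_a$ is a function of $(X_S,X_{a'})$, so $\mathbb E_1[u_aX_aY_a]=0$ as well.

Thus $\mathbb E_1[u_a(\widetilde s-s)]=0$ for $a\in S$. The same holds for $a\in T$ by symmetry, and for isolated nodes by (E.1). Summing over $a$ and applying Cauchy–Schwarz,
$$(\mathbb E_1[Us])^2=(\mathbb E_1[U\widetilde s])^2\le9\,\mathbb E_1U^2/L.\tag{E.3}$$

*Step 3: Conclusion.* Take $H=\lfloor L/(1000\Delta^2)\rfloor$. By (E.2) and (E.3), $\limsup100HR_1^2/\sigma_1^2\le0.9$. Also $H\to\infty$, and $H<\eta$ eventually. Lemma D.1 therefore applies for small $\Delta$, with $h=H/(4000+o(1))$. Together with (4.1), this proves the theorem. ∎
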